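\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\sys}[1]{\mathbf{#1}^{\Delta}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short completeness proof for eight\\ neighborhood contingency logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a simpler proof of Fan's theorem that eight systems of contingency logic, including the monotone and the regular one, are sound and strongly complete for their classes of neighborhood frames. We use the classical canonical construction for all eight. For the four monotone systems we then change the neighborhoods once: a set becomes a neighborhood if its states suffice to enlarge every truth set to an old neighborhood. One elementary lemma about this operation replaces both the second canonical construction and the supplementation argument of the original proof.
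\end{abstract}

\noindent Keywords: contingency logic, neighborhood semantics, strong completeness, monotone logic, regular logic

\section{Introduction}

A proposition is noncontingent when either it or its negation is necessary. Contingency logic, which goes back to Montgomery and Routley~\cite{MR}, has an operator $\Delta$ for this notion and none for necessity. Its models still describe necessity, so a completeness proof has to recover necessity from information about $\Delta$ alone. For Kripke semantics this was done by Humberstone~\cite{Humberstone} and Kuhn~\cite{Kuhn}; see also~\cite{Zolin,FWD}.

Fan and van Ditmarsch~\cite{FD} interpreted $\Delta$ on neighborhood models and axiomatized the class of all frames. Bakhtiari, van Ditmarsch and Hansen~\cite{BDH} asked for axiomatizations in the monotone and regular cases. Fan~\cite{Family} supplied them, as part of a soundness and strong completeness theorem for eight systems.

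Four of these systems are handled by the classical canonical model of~\cite{FD}. The substance of the theorem lies in the other four, which contain a monotonicity axiom $\Delta$M. For them, Fan adapts a function of Kuhn to define a second kind of canonical model, checks that the definition is sound, and proves a truth lemma. Since these models need not be monotone, he closes the least one under supersets and shows that the result is again canonical. The remaining frame properties are first established for the least model and then carried over to its closure. We know of no simpler proof in the literature; a separate canonical construction for monotone systems also appears in the later work~\cite{Ignorance}.

We show that the classical canonical model can instead be made monotone in one step. Call $X$ a new neighborhood of $s$ if for every truth set $A$ there is an old neighborhood $Y$ of $s$ with
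\[
A\subseteq Y\subseteq A\cup X.
\]
This condition is plainly preserved when $X$ grows. It also passes closure under intersections, and the presence of the unit, from the old neighborhoods to the new. If the old model is closed under complements and satisfies $\Delta$M, no formula changes its truth value. These observations make up Lemma~\ref{lem.main}, whose proof involves no derivations and no maximal consistent sets. The only outside results we use are Lindenbaum's lemma and the Boolean properties of maximal consistent sets.

Section~\ref{sec.prelim} presents the systems and proves soundness, and Section~\ref{sec.without} treats the systems without $\Delta$M. The arguments in these two sections are known~\cite{FD,Family} and are included to keep the note self-contained. Section~\ref{sec.with} contains the new argument and finishes the proof. Section~\ref{sec.reflection} explains what it owes to the functions of Kuhn and Fan, and Section~\ref{sec.concl} concludes.

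\section{Preliminaries}\label{sec.prelim}

Let $\BP$ be a nonempty set of propositional variables. Formulas are given by
\[
\phi::=p\in\BP\mid\neg\phi\mid\phi\land\phi\mid\Delta\phi,
\]
with $\top,\vee,\to,\lra$ as the usual abbreviations. A \emph{frame} $\lr{S,N}$ consists of a nonempty set $S$ and a function $N:S\to\mathcal{P}(\mathcal{P}(S))$. A \emph{model} $\M=\lr{S,N,V}$ adds a valuation $V:\BP\to\mathcal{P}(S)$. The \emph{truth set} $\phi^\M$ is defined by
\[
\begin{array}{|rcl|}
\hline
p^\M&=&V(p)\\
(\neg\phi)^\M&=&S\setminus\phi^\M\\
(\phi\land\psi)^\M&=&\phi^\M\cap\psi^\M\\
(\Delta\phi)^\M&=&\{s\in S\mid\phi^\M\in N(s)\text{ or }S\setminus\phi^\M\in N(s)\}\\
\hline
\end{array}
\]
and $\M,s\vDash\phi$ means $s\in\phi^\M$. A formula is \emph{valid} on a class of frames if it is true at all states of all models on those frames.

\begin{definition}
A frame or model has one of the following properties if the stated condition holds for all $s\in S$ and $X,X'\subseteq S$.
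\begin{itemize}
\item[$(m)$] If $X\in N(s)$ and $X\subseteq X'$, then $X'\in N(s)$.
\item[$(c)$] If $X,X'\in N(s)$, then $X\cap X'\in N(s)$.
\item[$(n)$] $S\in N(s)$.
\item[$(z)$] If $X\in N(s)$, then $S\setminus X\in N(s)$.
\end{itemize}
Combinations are written $(mc)$, $(cnz)$, and so on.
\end{definition}

In a $(z)$-model the clause for $\Delta$ reduces to
\begin{equation}\label{eq.z}
\M,s\vDash\Delta\phi\iff\phi^\M\in N(s).
\end{equation}

The system $\sys{E}$ consists of all instances of tautologies, modus ponens, and the first two items below. The other three are optional axiom schemas.
\[
\begin{array}{ll}
\text{RE}\Delta&\text{from }\phi\lra\psi\text{ infer }\Delta\phi\lra\Delta\psi\\
\Delta\text{Equ}&\Delta\phi\lra\Delta\neg\phi\\[3pt]
\Delta\text{M}&\Delta\phi\to\Delta(\phi\vee\psi)\vee\Delta(\neg\phi\vee\chi)\\
\Delta\text{C}&\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)\\
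\Delta\text{N}&\Delta\top
\end{array}
\]
For a system $\Lambda$, write $\Gamma\vdash_\Lambda\phi$ if $\bigwedge\Gamma_0\to\phi$ is a theorem of $\Lambda$ for some finite $\Gamma_0\subseteq\Gamma$. The system is \emph{sound} for a class of frames if its theorems are valid on the class. It is \emph{strongly complete} for the class if, whenever $\Gamma\nvdash_\Lambda\phi$, the set $\Gamma\cup\{\neg\phi\}$ is true at some state of a model on a frame in the class.

The theorem of~\cite{Family}, which we prove in full, says that each system in the following table is sound and strongly complete for each class in its row.
\[
\begin{array}{|l|l|}
\hline
\text{system}&\text{classes of frames}\\
\hline
\sys{E}&\text{all frames};\ (z)\\
\sys{EN}=\sys{E}+\Delta\text{N}&(n);\ (nz)\\
\sys{ECZ}=\sys{E}+\Delta\text{C}&(cz)\\
\sys{ECNZ}=\sys{E}+\Delta\text{C}+\Delta\text{N}&(cnz)\\
\hline
\sys{M}=\sys{E}+\Delta\text{M}&(m)\\
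\sys{EMN}=\sys{M}+\Delta\text{N}&(mn)\\
\sys{R}=\sys{M}+\Delta\text{C}&(mc),\text{ the quasi-filters}\\
\sys{K}=\sys{M}+\Delta\text{C}+\Delta\text{N}&(mcn),\text{ the filters}\\
\hline
\end{array}
\]

\begin{proposition}[Soundness]\label{prop.sound}
Each of the eight systems is sound for the classes in its row.
\end{proposition}

\begin{proof}
The truth of $\Delta\phi$ at $s$ depends on $\phi$ only through the unordered pair $\{\phi^\M,S\setminus\phi^\M\}$. Hence on any frame $\Delta$Equ is valid and RE$\Delta$ preserves validity. Under $(n)$, $\Delta$N is valid because $\top^\M=S$.

Under $(m)$, $\phi^\M\in N(s)$ gives $(\phi\vee\psi)^\M\in N(s)$, and $(\neg\phi)^\M\in N(s)$ gives $(\neg\phi\vee\chi)^\M\in N(s)$. So $\Delta$M is valid.

Finally, let $\Delta\phi\land\Delta\psi$ be true at $s$ in a $(cz)$- or $(mc)$-model. If $\phi^\M$ and $\psi^\M$ are both in $N(s)$, as they must be under $(z)$, then $(c)$ gives $(\phi\land\psi)^\M\in N(s)$. Otherwise the complement of one of them is in $N(s)$, and $(m)$ gives $S\setminus(\phi\land\psi)^\M\in N(s)$. So $\Delta$C is valid.
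\end{proof}

All eight systems are therefore consistent, since a frame with $N(s)=\mathcal{P}(S)$ for all $s$ has all four properties. Let $S^\Lambda$ be the set of maximal $\Lambda$-consistent sets, and let $|\phi|=\{s\in S^\Lambda\mid\phi\in s\}$ be the \emph{proof set} of $\phi$. We use the following standard facts~\cite{Chellas}: every $\Lambda$-consistent set is included in a member of $S^\Lambda$ (Lindenbaum's lemma); $|\neg\phi|=S^\Lambda\setminus|\phi|$; $|\phi\land\psi|=|\phi|\cap|\psi|$; and $|\phi|=S^\Lambda$ iff $\vdash_\Lambda\phi$.

\section{Systems without $\Delta$M}\label{sec.without}

We recall the canonical model of Fan and van Ditmarsch~\cite{FD}. It is defined here for all eight systems, and it is the only canonical model we need.

\begin{definition}
For a system $\Lambda$ in the table, let $\M^\Lambda=\lr{S^\Lambda,N^\Lambda,V^\Lambda}$, where
\[
N^\Lambda(s)=\{|\phi|\mid\Delta\phi\in s\},\qquad V^\Lambda(p)=|p|.
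\]
\end{definition}

\begin{lemma}\label{lem.canonical}
Let $\Lambda$ be any of the eight systems.
\begin{itemize}
\item[(i)] $\M^\Lambda$ has $(z)$. It has $(c)$ if $\Lambda$ contains $\Delta\mathrm{C}$, and $(n)$ if $\Lambda$ contains $\Delta\mathrm{N}$.
\item[(ii)] $\phi^{\M^\Lambda}=|\phi|$ for every $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The complement of $|\phi|$ is $|\neg\phi|$, the intersection of $|\phi|$ and $|\psi|$ is $|\phi\land\psi|$, and $S^\Lambda=|\top|$. So the three claims follow from $\Delta$Equ, $\Delta$C and $\Delta$N respectively.

(ii) We use induction, in which the atomic and Boolean cases are immediate. By \eqref{eq.z} and the induction hypothesis, $\Delta\phi$ is true at $s$ iff $|\phi|\in N^\Lambda(s)$. This holds if $\Delta\phi\in s$. Conversely, if $|\phi|=|\psi|$ with $\Delta\psi\in s$, then $\vdash_\Lambda\phi\lra\psi$, and RE$\Delta$ gives $\Delta\phi\in s$.
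\end{proof}

\begin{theorem}\label{thm.without}
$\sys{E}$, $\sys{EN}$, $\sys{ECZ}$ and $\sys{ECNZ}$ are strongly complete for the classes in their rows.
\end{theorem}

\begin{proof}
If $\Gamma\nvdash_\Lambda\phi$, extend $\Gamma\cup\{\neg\phi\}$ to some $s\in S^\Lambda$. By Lemma~\ref{lem.canonical}, all members of $s$ are true at $s$ in $\M^\Lambda$, and the frame of $\M^\Lambda$ lies in each class in the row of $\Lambda$.
\end{proof}

\section{Systems with $\Delta$M}\label{sec.with}

The neighborhoods in $\M^\Lambda$ are the noncontingent propositions, whereas those in a monotone model should behave like necessary ones. Adding the states of a necessary proposition to any proposition makes the latter noncontingent. This suggests the following operation on arbitrary models.

\begin{definition}\label{def.settle}
Let $\M=\lr{S,N,V}$ be a model. A set $X\subseteq S$ \emph{settles} a formula $\psi$ at $s$ if there is a $Y\in N(s)$, called a \emph{witness}, such that
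\[
\psi^\M\subseteq Y\subseteq\psi^\M\cup X.
\]
Put $N^\circ(s)=\{X\subseteq S\mid X\text{ settles every formula at }s\}$ and $\M^\circ=\lr{S,N^\circ,V}$.
\end{definition}

\begin{lemma}\label{lem.main}
Let $\M$ be a model.
\begin{itemize}
\item[(i)] $\M^\circ$ has $(m)$. It has $(c)$ if $\M$ does, and $(n)$ if $\M$ does.
\item[(ii)] If $\M$ has $(z)$ and all instances of $\Delta\mathrm{M}$ are true at all its states, then $\phi^{\M^\circ}=\phi^\M$ for every $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $s$ and $\psi$. A witness for $X$ is a witness for every superset of $X$. If $\M$ has $(c)$ and $Y,Y'$ are witnesses for $X,X'$, then $Y\cap Y'$ is a witness for $X\cap X'$. If $\M$ has $(n)$, then $S$ is a witness for $S$.

(ii) We use induction, in which only the step for $\Delta\phi$ needs an argument. By the induction hypothesis, what we must show is
\[
\M,s\vDash\Delta\phi\iff\phi^\M\in N^\circ(s)\ \text{ or }\ (\neg\phi)^\M\in N^\circ(s).
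\]

If $\phi^\M\in N^\circ(s)$, then $\phi^\M$ settles $\phi$ itself. The only possible witness is $\phi^\M$, so $\phi^\M\in N(s)$. In the same way, $(\neg\phi)^\M\in N^\circ(s)$ gives $(\neg\phi)^\M\in N(s)$. In both cases $\M,s\vDash\Delta\phi$.

If neither set is in $N^\circ(s)$, then $\phi^\M$ fails to settle some $\psi$, and $(\neg\phi)^\M$ fails to settle some $\chi$. Neither $(\phi\vee\psi)^\M$ nor $(\neg\phi\vee\chi)^\M$ is then in $N(s)$, since each would be a witness. By \eqref{eq.z}, both $\Delta(\phi\vee\psi)$ and $\Delta(\neg\phi\vee\chi)$ are false at $s$ in $\M$. By $\Delta$M, so is $\Delta\phi$.
\end{proof}

\begin{theorem}\label{thm.with}
$\sys{M}$, $\sys{EMN}$, $\sys{R}$ and $\sys{K}$ are strongly complete for the $(m)$-frames, the $(mn)$-frames, the quasi-filters and the filters, respectively.
\end{theorem}

\begin{proof}
If $\Gamma\nvdash_\Lambda\phi$, extend $\Gamma\cup\{\neg\phi\}$ to some $s\in S^\Lambda$. By Lemma~\ref{lem.canonical}, $\M^\Lambda$ is a $(z)$-model in which all instances of $\Delta$M are true everywhere and all members of $s$ are true at $s$. By Lemma~\ref{lem.main}(ii), the members of $s$ remain true at $s$ in $(\M^\Lambda)^\circ$. By part (i) of the two lemmas, this model has $(m)$, has $(c)$ if $\Lambda$ contains $\Delta$C, and has $(n)$ if $\Lambda$ contains $\Delta$N.
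\end{proof}

Proposition~\ref{prop.sound} and Theorems~\ref{thm.without} and~\ref{thm.with} establish the whole table.

\section{Reflection: what became of Kuhn's function?}\label{sec.reflection}

This section is a comparison with earlier work and is not needed for the proof. Let $\Lambda$ be one of the four systems with $\Delta$M, and write $N^\circ$ for the neighborhood function of $(\M^\Lambda)^\circ$.

Kuhn~\cite{Kuhn}, simplifying a definition of Humberstone~\cite{Humberstone}, treats $\phi$ as necessary at $s$ when $\Delta(\phi\vee\psi)\in s$ for all $\psi$. Fan takes the proof sets of these formulas and closes them under supersets, which is the supplementation of~\cite{Chellas}. The function $N^+$ that he finally obtains is thus given by
\[
X\in N^+(s)\iff\exists\phi\,\forall\psi\ \bigl(|\phi|\subseteq X\text{ and }\Delta(\phi\vee\psi)\in s\bigr).
\]
Translated into syntax, our function has the quantifiers in the opposite order.

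\begin{proposition}
For $s\in S^\Lambda$ and $X\subseteq S^\Lambda$,
\[
X\in N^\circ(s)\iff\forall\psi\,\exists\phi\ \bigl(|\phi|\subseteq X\text{ and }\Delta(\phi\vee\psi)\in s\bigr).
\]
In particular $N^+(s)\subseteq N^\circ(s)$. The two families contain the same proof sets.
\end{proposition}

\begin{proof}
If $|\phi|\subseteq X$ and $\Delta(\phi\vee\psi)\in s$, then $X$ settles $\psi$ with witness $|\phi\vee\psi|$. Conversely, given a witness $|\chi|$ with $\Delta\chi\in s$, put $\phi=\chi\land\neg\psi$. Then $|\phi|\subseteq X$ and $|\phi\vee\psi|=|\chi|$, so $\Delta(\phi\vee\psi)\in s$ by RE$\Delta$.

For the last claim, let $|\theta|\in N^\circ(s)$. For every $\psi$, the set $|\theta|$ settles $\theta\vee\psi$, and the witness can only be $|\theta\vee\psi|$. Hence $\Delta(\theta\vee\psi)\in s$ for every $\psi$, and $|\theta|\in N^+(s)$.
\end{proof}

On proof sets, then, we recover Kuhn's notion of necessity, and the appeal to $\Delta$M at the end of Lemma~\ref{lem.main} is the semantic form of the step used by Kuhn and Fan. The saving comes from treating arbitrary sets from the start. We never have to find a necessary formula inside $X$, or to prove closure properties of the necessary formulas. The witnesses are ordinary members of $N^\Lambda(s)$, whose closure properties are already known from Lemma~\ref{lem.canonical}.

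\begin{remark}
The two functions can differ. Let $\Lambda=\sys{M}$, and suppose that $\BP$ contains distinct variables $p_k,q_k$ for $k\geq0$. Put $\alpha_k=p_0\vee\dots\vee p_k\vee q_k$, and let $\mathcal{C}$ consist of all the sets $|\alpha_k|$ and $|\neg\alpha_k|$. By soundness every assignment to the variables is consistent, so no member of $\mathcal{C}$ is included in another.

Add a new state $r$ to $(\M^\Lambda)^\circ$. Let $Z$ be a neighborhood of an old state $t$ if $Z\setminus\{r\}\in N^\circ(t)$, and of $r$ if $Z\setminus\{r\}$ is included in no member of $\mathcal{C}$. This is an $(m)$-model, and by induction truth at the old states is unchanged. So $\Delta\psi$ fails at $r$ iff $|\psi|$ lies between two members of $\mathcal{C}$, that is, iff $|\psi|\in\mathcal{C}$. By soundness, the set $s$ of formulas true at $r$ belongs to $S^\Lambda$.

At $s$, the set $X=\bigcup_k|p_k|$ settles $\alpha_k$ with witness $|\alpha_k\vee p_{k+1}|$, settles $\neg\alpha_k$ with witness $|\neg\alpha_k\vee p_0|$, and settles any $\psi$ such that $|\psi|\notin\mathcal{C}$ with witness $|\psi|$. Thus $X\in N^\circ(s)$. But if $|\phi|\subseteq X$, then $\{\phi,\neg p_0,\neg p_1,\dots\}$ is inconsistent. Hence $|\phi|\subseteq|\alpha_k|$ for some $k$, and $\Delta(\phi\vee\alpha_k)\notin s$. Thus $X\notin N^+(s)$.
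\end{remark}

\section{Concluding Discussion}\label{sec.concl}

We have derived all eight of Fan's soundness and strong completeness results from one canonical construction. The systems with $\Delta$M still need one step more than the others, but that step is a single lemma about models. In particular, the completeness proof uses each of $\Delta$C and $\Delta$N once, in Lemma~\ref{lem.canonical}, and uses $\Delta$M once, in Lemma~\ref{lem.main}.

Changing the neighborhoods of a model while preserving its $\Delta$-formulas is an idea found in~\cite{Perspective}. There Fan turns any model into an equivalent $(z)$-model by adding complements. He also turns finite $(cnz)$-models satisfying a frame condition analogous to $\Delta$M into equivalent Kripke models~\cite[Prop.~31]{Perspective}. Lemma~\ref{lem.main} likewise leads from $(z)$-models back to models of necessity. It needs neither finiteness nor $(c)$ nor $(n)$, and it assumes $\Delta$M only for formulas rather than for arbitrary sets. This is why it applies to the canonical model.

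\end{document}
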